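\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Tx}{\mathcal{T}_{\mathbf{x}}}
\newcommand{\Wx}{W_{\mathbf{x}}}
\newcommand{\wz}{w_{\mathbf{z}}^{\lambda}}
\newcommand{\N}{\mathcal{N}(\lambda)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[A short proof under general source condition]
{General source condition in learning over a Hilbert space: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Learning Theory, convergence rates for regularized least-square estimators
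are derived from a source condition, which measures the smoothness of the
target by an index function. Gupta and Sivananthan showed that the optimal
rates hold for every index function covered by the qualification of the
method. This note gives a simpler proof of their theorem. Its one perturbation
estimate is a scalar inequality tested on the eigenvectors of the covariance
operator. A single computation treats both error norms and all qualifications,
integer or not, and it removes from the constants a factor that is exponential
in the qualification.
\end{abstract}

\maketitle

\section{Introduction}
We consider regularized least-square regression with inputs in a real separable
Hilbert space. The accuracy of an estimator depends on how smooth the target
$w_H$ is relative to the covariance operator $\T$ of the inputs. Smoothness is
expressed by a general source condition
\[
  w_H=\phi(\T)v,\qquad \|v\|\le R,
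\]
where $\phi$ is an index function. Every target orthogonal to the kernel of
$\T$ satisfies such a condition for a suitable $\phi$ \cite{MH}, so it is
desirable to have error bounds that require no structure of $\phi$.

The obstacle is that the estimator is built from the empirical covariance
operator $\Tx$, whereas the source condition refers to $\T$. Gupta and
Sivananthan \cite[Theorem 3.1]{GS} overcame it by comparing
$(\Tx+\lambda I)^{-\nu}$ with $(\T+\lambda I)^{-\nu}$, where $\nu$ is the
qualification. They split the exponent into its integer and fractional parts.
The first is handled by a telescoping identity for resolvent powers, and the
second by a Neumann series and the Cordes inequality. The argument is then
repeated for the prediction error, and both noise estimates are taken from
\cite{RS}.

We show that these steps can be replaced by one observation. The hypotheses on
the filter, on its residual and on $\phi$ are all bounds by powers of the weight
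$\omega(\sigma)=\max\{1,\sigma/\lambda\}$, and for every real $q\le\frac12$,
\begin{equation}\label{intro}
  \|\omega(\Tx)^q-\omega(\T)^q\|
  \le \frac{2|q|}{\sqrt\lambda}\,
  \big\|(\Tx-\T)(\T+\lambda I)^{-\frac12}\big\|_{\HS}.
\end{equation}
Because the right side is a Hilbert--Schmidt norm, \eqref{intro} can be checked
one eigenvector at a time, where it reduces to the mean value theorem. Nothing
is lost by using this norm, since Bernstein's inequality in a Hilbert space
controls it directly. Negative exponents in \eqref{intro} give the
approximation error, and the exponent $\frac12$ gives the noise term and the
passage to the prediction norm. Apart from the spectral theorem, we quote only
the exponential inequality of Pinelis and Sakhanenko.

The hypotheses, the condition on $\lambda$ and the confidence level are those of
\cite{GS}. The constants printed there need two corrections.
Remark~\ref{compare} explains these, with counterexamples, and checks that our
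bounds imply the corrected statement.

\subsection{Related work}
Optimal rates for Tikhonov regularization under a H\"older source condition were
obtained in \cite{CD}. General regularization families were studied in
\cite{BPR} for index functions that factor into an operator monotone part and a
Lipschitz part, and optimal rates in that setting followed in
\cite{RS,LMP,LRRC}. The factorization was removed in \cite{GS} with the help of
a resolvent identity from \cite{GSS}. The same scheme was recently used for
vector-valued regression under covariate shift \cite{HPPSS}. We keep from
\cite{GS} the idea of perturbing a negative power of the regularized covariance
operator instead of $\phi$ itself.

The proof of \eqref{intro} is a weighted form of the classical argument that
Lipschitz functions act in a Lipschitz way on Hilbert--Schmidt perturbations
\cite{BS,Ki}; see \cite{AP} for relative perturbations in other norms. In
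Learning Theory, the closest work to ours in method is that of Blanchard,
Math\'e and M\"ucke \cite[Appendix A]{BMM}. They used a Hilbert--Schmidt
perturbation bound to replace the operator monotone factor of $\phi$ by a
sublinear one, while keeping the Lipschitz factor. Here this device is applied
to powers of $\omega$, so that $\phi$ never has to be factored.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting and the notation.
Section~\ref{sec:main} contains the assumptions, the theorem with its proof and
the resulting rates. It ends with the three lemmas on which the proof rests.

\section{Preliminaries}\label{sec:prelim}
Let $H$ be a real separable Hilbert space and let $(w,y)$ be a random element of
$H\times\mathbb{R}$ with law $\rho$, such that $\|w\|\le\kappa$ almost surely.
From an i.i.d.\ sample $\mathbf{z}=\{(w_i,y_i)\}_{i=1}^n$ we wish to estimate a
minimizer of the expected risk
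\[
  \mathcal{E}(u)=\E\,(\langle u,w\rangle-y)^2,\qquad u\in H.
\]
We write $\|\cdot\|$ for the norm of $H$ and for the operator norm, and
$\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.

\subsection{The minimization problem as an operator equation}
With $w\otimes w=\langle\cdot,w\rangle w$, put
\[
  \T=\E\,(w\otimes w),\qquad
  \Tx=\frac1n\sum_{i=1}^n w_i\otimes w_i,\qquad
  \mathcal{S}_n^*y=\frac1n\sum_{i=1}^n y_iw_i .
\]
Fix $s\ge\kappa^2$. The operators $\T$ and $\Tx$ are positive and of trace
class, with spectra in $[0,s]$. A minimizer $w_H$ of $\mathcal{E}$ satisfies the
normal equation
\begin{equation}\label{normal}
  \E\,\big[(y-\langle w_H,w\rangle)\,w\big]=0 .
\end{equation}
The empirical version of this equation is $\Tx u=\mathcal{S}_n^*y$, and the
estimator is its regularized solution $\wz=g_\lambda(\Tx)\mathcal{S}_n^*y$.

\subsection{Regularization family}
Let $g_\lambda:[0,s]\to\mathbb{R}$ for $0<\lambda\le s$, and let
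$r_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$. We call $\{g_\lambda\}$ a
regularization family with qualification $\nu>0$ if there are positive constants
$A,B,D,\gamma_\nu$ such that, for all $\sigma,\lambda\in(0,s]$,
\begin{equation}\label{reg}
  \sigma|g_\lambda(\sigma)|\le A,\quad
  \lambda|g_\lambda(\sigma)|\le B,\quad
  |r_\lambda(\sigma)|\le D,\quad
  |r_\lambda(\sigma)|\sigma^\nu\le\gamma_\nu\lambda^\nu .
\end{equation}
We do not need $\nu$ to be maximal. Since $\mathcal{S}_n^*y$ lies in the range
of $\Tx$, we may set $g_\lambda(0)=0$ without changing the estimator. Also
$D\ge1$, because $r_\lambda(\sigma)\to1$ as $\sigma\to0$. Thus \eqref{reg} holds
at $\sigma=0$ too.

\subsection{Relation with non-parametric regression}\label{sec:kernel}
The map $u\mapsto\langle u,\cdot\rangle$ is unitary from $H$ onto the
reproducing kernel Hilbert space (RKHS) of the linear kernel. It carries $\T$
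and $w_H$ to the objects denoted by $T$ and $f_{\mathcal{H}}^\dagger$ in
\cite{GS}, so we can work in $H$ throughout. Conversely, regression with a
bounded measurable kernel $K$ and separable RKHS $\mathcal{H}$ is the case
$H=\mathcal{H}$, $w=K(x,\cdot)$. In that case $\|\T^{1/2}f\|$ is the $L^2$ norm
of $f$ with respect to the law of $x$.

\subsection{Smoothness condition}
An index function is a continuous non-decreasing function $\phi$ on $[0,s]$ with
$\phi(0)=0$. It is tied to the regularization family by the following notion
from \cite{MP}, which presupposes that $\phi>0$ on $(0,s]$.

\begin{definition}
The qualification $\nu$ covers $\phi$ with constant $c>0$ if
\[
  c\,\frac{t^\nu}{\phi(t)}\le\frac{\sigma^\nu}{\phi(\sigma)}
  \qquad\text{whenever } 0<t\le\sigma\le s .
\]
\end{definition}
\noindent
Taking $\sigma=t$ shows that $c\le1$.

\section{Main results}\label{sec:main}
We first list the assumptions of \cite{GS} in the present notation.

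\begin{assumption}\label{as:1}
We have $\E\,y^2<\infty$, and $\mathcal{E}$ attains its minimum on $H$. The
minimizer of least norm is denoted by $w_H$.
\end{assumption}

\begin{assumption}\label{as:2}
For an index function $\phi$ and some $R>0$, we have $w_H=\phi(\T)v$ with
$\|v\|\le R$.
\end{assumption}

\begin{assumption}\label{as:3}
For some $M,\Sigma>0$, the noise $\epsilon=y-\langle w_H,w\rangle$ satisfies
\[
  \E\Big[e^{|\epsilon|/M}-\frac{|\epsilon|}{M}-1\,\Big|\,w\Big]
  \le\frac{\Sigma^2}{2M^2}\qquad\text{almost surely}.
\]
\end{assumption}

\begin{assumption}\label{as:4}
The eigenvalues of $\T$ satisfy $\mu_i\asymp i^{-b}$ for some $b>1$.
\end{assumption}

The effective dimension is $\N=\operatorname{trace}(\T(\T+\lambda I)^{-1})$.
Assumption~\ref{as:4} enters only in Corollary~\ref{rates}, through the bound
$\N\lesssim\int_0^\infty(1+\lambda t^b)^{-1}dt\lesssim\lambda^{-1/b}$.

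\begin{theorem}\label{main}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $\{g_\lambda\}$ have
qualification $\nu$. Let $0<\eta<1$ and $0<\lambda\le s$ satisfy
\begin{equation}\label{size}
  \sqrt\lambda\ge16\kappa\sqrt{\frac{\N}{n}}\,\log(4/\eta).
\end{equation}
Put $\gamma=\max\{D,\gamma_\nu\}$, $\beta_0=\max\{B,\sqrt{AB}\}$,
$\beta_{1/2}=\max\{A,B\}$ and
\[
  U(\beta)=\left(\frac{2\beta\kappa M}{n\lambda}
  +\big(\sqrt2\,\beta\Sigma+2\nu\gamma\kappa\|w_H\|\big)
  \sqrt{\frac{\N}{n\lambda}}\right)\log(8/\eta)
  +\frac{\gamma R}{c}\,\phi(\lambda).
\]
\begin{enumerate}
\item If $\nu$ covers $\phi$ with constant $c$, then with probability at least
$1-\eta$,
\[
  \|\wz-w_H\|\le U(\beta_0).
\]
\item If $\nu$ covers $\sqrt t\,\phi(t)$ with constant $c$, then with
probability at least $1-\eta$,
\[
  \|\T^{\frac12}(\wz-w_H)\|\le\sqrt\lambda\;U(\beta_{1/2}).
\]
\end{enumerate}
\end{theorem}

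\subsection{Proof of parts (1) and (2) of Theorem \ref{main}}
Take $a=0$ for part (1) and $a=\frac12$ for part (2), and let $p=\nu-a$. The
covering hypothesis reads $\phi(\sigma)\le c^{-1}(\sigma/t)^p\phi(t)$ for
$0<t\le\sigma\le s$, and letting $t\to0$ shows that $p>0$. Define
\[
  \omega(\sigma)=\max\{1,\sigma/\lambda\},\qquad
  W=\omega(\T),\qquad \Wx=\omega(\Tx).
\]
By \eqref{reg} we have $\lambda|g_\lambda|\le\min\{B,A/\omega\}$. Looking
separately at $\sigma\le\lambda$ and $\sigma>\lambda$, we find that on $[0,s]$
\begin{equation}\label{scalar}
  \lambda|g_\lambda|\le\beta_a\,\omega^{-a-\frac12},\qquad
  |r_\lambda|\le\gamma\,\omega^{-\nu},\qquad
  \phi\le c^{-1}\phi(\lambda)\,\omega^{p}.
\end{equation}
Set $\ell=\log(8/\eta)$, $Q=\big(\lambda(\T+\lambda I)\big)^{-1/2}$ and
\[
  \xi=\mathcal{S}_n^*y-\Tx w_H,\qquad
  \Delta=\|(\Tx-\T)Q\|_{\HS},\qquad
  \delta=\kappa\ell\sqrt{\frac{\N}{n\lambda}} .
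\]
Since $2<\ell\le\frac32\log(4/\eta)$, condition \eqref{size} gives
$\delta\le\frac3{32}$, and so $(1+\delta)^2\le\frac65$. We work on the event of
Lemma~\ref{conc}, which has probability at least $1-\eta$.

\medskip\noindent
Comparison of $W$ and $\Wx$: We claim that, for $0\le q\le\frac12$,
\begin{equation}\label{comp}
  \|W^q\Wx^{-q}\|\le1+2q\delta,\qquad
  \|\Wx^{-p}w_H\|\le\|W^{-p}w_H\|+2p\delta\|w_H\| .
\end{equation}
If $\|\T\|\le\lambda$, then $W=I\le\Wx$ and both bounds are immediate. Otherwise
$\N>\frac12$, and Lemma~\ref{conc} gives
\[
  \Delta\le\frac{\delta^2}{\ell\,\N}+\frac56\,\delta
  \le\delta^2+\frac56\,\delta\le\delta .
\]
Now Lemma~\ref{pert} with exponent $-p$ yields the second bound. With exponent
$q$ it yields the first, because $W^q\Wx^{-q}=I+(W^q-\Wx^q)\Wx^{-q}$.

\medskip\noindent
Error decomposition: We have $\wz-w_H=g_\lambda(\Tx)\xi-r_\lambda(\Tx)w_H$. From
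$\T\le\lambda W$ and \eqref{comp} with $q=a$,
\begin{multline*}
  \lambda^{-a}\|\T^a(\wz-w_H)\|\le\|W^a(\wz-w_H)\|\\
  \le\underbrace{(1+2a\delta)\|\Wx^a r_\lambda(\Tx)w_H\|}_{\textit{Term-1}}
  +\underbrace{(1+2a\delta)\|\Wx^a g_\lambda(\Tx)\xi\|}_{\textit{Term-2}} .
\end{multline*}

\noindent
Estimation of \textit{Term-1}: By \eqref{scalar}, \eqref{comp} and
$\|\Wx^{-p}\|\le1$,
\begin{align*}
  \textit{Term-1}
  &\le\gamma(1+2a\delta)\|\Wx^{-p}w_H\|\\
  &\le\gamma\|W^{-p}\phi(\T)v\|+2(p+a)\gamma\delta\|w_H\|
  \le\frac{\gamma R}{c}\,\phi(\lambda)+2\nu\gamma\delta\|w_H\| .
\end{align*}

\noindent
Estimation of \textit{Term-2}: We use in turn \eqref{scalar}, the bound
$\|\Wx^{-1/2}W^{1/2}\|\le1+\delta$ obtained from \eqref{comp} by taking
adjoints, and the inequality $\sigma+\lambda\le2\lambda\omega(\sigma)$. This
gives
\[
  \textit{Term-2}
  \le(1+\delta)\frac{\beta_a}{\lambda}\|\Wx^{-\frac12}\xi\|
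  \le(1+\delta)^2\frac{\beta_a}{\lambda}\|W^{-\frac12}\xi\|
  \le\frac65\sqrt2\,\beta_a\|Q\xi\| .
\]
Insert the bound for $\|Q\xi\|$ from Lemma~\ref{conc} and note that
$\frac65\sqrt2\le2$. The two terms then add up to at most $U(\beta_a)$. \qed

\begin{corollary}\label{rates}
Let Assumptions \ref{as:1}--\ref{as:4} hold and let $0<\eta<1$. Put
$\Psi(t)=t^{\frac12+\frac1{2b}}\phi(t)$ and $\lambda=\Psi^{-1}(n^{-1/2})$. If
$a\in\{0,\frac12\}$ and $\nu$ covers $t^a\phi(t)$, then \eqref{size} holds for
all large $n$, and for each such $n$, with probability at least $1-\eta$,
\[
  \|\T^a(\wz-w_H)\|\le C\lambda^a\phi(\lambda)\log(8/\eta).
\]
The constant $C$ does not depend on $n$ or $\eta$.
\end{corollary}

\begin{proof}
Here $\lambda\to0$, $\sqrt{\N/(n\lambda)}\lesssim\phi(\lambda)\to0$ and
$1/(n\lambda)=\lambda^{1/b}\phi(\lambda)^2\lesssim\phi(\lambda)$. Apply
Theorem~\ref{main}.
\end{proof}

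By Section~\ref{sec:kernel}, the theorem and the corollary also hold for
regression with a bounded Mercer kernel, in the RKHS norm and in the $L^2$ norm.
The next two remarks serve only to match the constants of \cite{GS}.

\begin{remark}\label{small}
\emph{If $\nu<1$, the summand $2\nu\gamma\kappa\|w_H\|$ may be deleted from
$U(\beta)$, provided that $R$ is replaced by $e^{\nu/5}R$.} It suffices to show
that $\|W^p\Wx^{-p}\|\le1+2p\delta$, for then
\[
  \textit{Term-1}\le\gamma(1+2a\delta)(1+2p\delta)\|W^{-p}w_H\|
  \le e^{2\nu\delta}\,\frac{\gamma R}{c}\,\phi(\lambda),
\]
and $2\delta\le\frac15$. The required bound is in \eqref{comp} if
$p\le\frac12$, and it is trivial if $W=I$. In the remaining case
$\frac12<p<1$ and $\Delta\le\delta$. The function $\omega^p$ is then Lipschitz
with constant $p/\lambda$, so $\Tx e=\mu e$ implies
\[
  \|(W^p\Wx^{-p}-I)e\|=\frac{\|(W^p-\omega(\mu)^pI)e\|}{\omega(\mu)^{p}}
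  \le\frac p\lambda\,\|(\T-\Tx)\Wx^{-\frac12}e\| .
\]
Summing the squares over an orthonormal eigenbasis of $\Tx$, and passing from
$\Wx^{-1/2}$ to $Q$ as in \textit{Term-2}, we get
$\|W^p\Wx^{-p}-I\|\le\sqrt2\,p(1+\delta)\Delta\le2p\delta$.
\end{remark}

\begin{remark}\label{compare}
With $a$ as above and $\nu'=\lfloor\nu\rfloor$, the bounds in
\cite[Theorem 3.1]{GS} read
\[
  \|\T^a(\wz-w_H)\|\le\lambda^a\left[\tilde C\left(\frac1{n\lambda}
  +\sqrt{\frac{\N}{n\lambda}}\right)\log(8/\eta)+\tilde C_2\,\phi(\lambda)\right].
\]
Here $\tilde C_2=2^{2\nu-\nu'-1}(D+\gamma_\nu)R/c$, and $\tilde C$ is the maximum
of four numbers. Three of them are
\[
  C_1=2^{2\nu-\nu'+1}(D+\gamma_\nu)\nu'\kappa\|w_H\|,\qquad
  C_M=2\sqrt2\,k_a\kappa M,\qquad C_\Sigma=2\sqrt2\,k_a\Sigma,
\]
where $k_0=B+\sqrt{AB}$ and $k_{1/2}=A+B+2\sqrt{AB}$. Two corrections to the
printed statement are needed.

(i) In \cite{GS}, the constants $C_M$ and $C_\Sigma$ carry an extra factor
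$\|w_H\|$, which we have dropped. It is absent from the noise estimates used
there, and with it the statement is false. Indeed, take $H=\mathbb{R}$,
$w\equiv1$, $y=\pm1$ with equal probabilities, $\phi(t)=\sqrt t$ and Tikhonov
regularization with $\lambda=s=1$. Then $w_H=0$, so the printed bound tends to
$0$ with $R$, while the error is at least $1/(2n)$ for odd $n$.

(ii) The value of $\tilde C_2$ rests on
$(\sigma+\lambda)^\nu\le2^{\nu-1}(\sigma^\nu+\lambda^\nu)$, which requires
$\nu\ge1$. For $\nu<1$ the argument for part (1) in \cite{GS} gives $2^\nu$ in
place of $2^{2\nu-1}$, and we read $\tilde C_2$ in this way. The printed value
fails for every $\nu<\frac12$. To see this, take $H=\mathbb{R}$,
$w\equiv y\equiv1$, $s=R=1$, $\phi(t)=t^\nu$ and
$r_\lambda(\sigma)=\min\{1,\gamma_\nu(\lambda/\sigma)^\nu\}$ with
$\gamma_\nu\ge1$, so that $A=B=D=c=1$. For small $\lambda$ the error equals
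$\gamma_\nu\lambda^\nu$. As $n\to\infty$ the printed bound tends to
$2^{2\nu-1}(1+\gamma_\nu)\lambda^\nu$, which is smaller when $\gamma_\nu$ is
large.

Theorem~\ref{main} implies the statement so corrected. Since $\beta_a\le k_a$, we
have $2\beta_a\kappa M\le C_M$ and $\sqrt2\beta_a\Sigma\le C_\Sigma/2$. If
$\nu\ge1$, then $\gamma R/c\le\tilde C_2$, and
$2\nu\gamma\kappa\|w_H\|\le C_1/2$ because
\[
  2^{2\nu-\nu'}\nu'\ge2\cdot4^{\nu-\nu'}\nu'\ge2(1+\nu-\nu')\nu'\ge2\nu .
\]
It remains to note that $C_\Sigma/2+C_1/2\le\tilde C$. If $\nu<1$, we use
Remark~\ref{small} and $e^{\nu/5}\le2^\nu$. For $\frac35\le\nu<1$ we even have
$e^{\nu/5}\le2^{2\nu-1}$, so correction (ii) is used only when $\nu<\frac35$.
\end{remark}

\noindent
It remains to prove the lemmas, in the notation of the proof of
Theorem~\ref{main}. The first is inequality \eqref{intro}.

\begin{lemma}\label{pert}
For every real $q\le\frac12$ we have $\|\Wx^q-W^q\|\le2|q|\Delta$.
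\end{lemma}

\begin{proof}
On $[1,\infty)$ the derivative of $t\mapsto t^{2q}$ is at most $2|q|$ in modulus.
Hence, for $\sigma,\mu\ge0$,
\[
  |\omega(\sigma)^q-\omega(\mu)^q|
  \le2|q|\,\frac{|\omega(\sigma)-\omega(\mu)|}
                {\sqrt{\omega(\sigma)}+\sqrt{\omega(\mu)}}
  \le2|q|\,\frac{|\sigma-\mu|/\lambda}{1+\sqrt{\mu/\lambda}}
  \le\frac{2|q|\,|\sigma-\mu|}{\sqrt{\lambda(\mu+\lambda)}} .
\]
If $\T e=\mu e$, the spectral theorem for $\Tx$ turns this into
\[
  \|(\Wx^q-W^q)e\|=\|(\Wx^q-\omega(\mu)^qI)e\|
  \le\frac{2|q|\,\|(\Tx-\mu I)e\|}{\sqrt{\lambda(\mu+\lambda)}}
  =2|q|\,\|(\Tx-\T)Qe\| .
\]
Sum the squares over an orthonormal basis of $H$ consisting of eigenvectors of
$\T$, and use $\|\cdot\|\le\|\cdot\|_{\HS}$.
\end{proof}

The other two lemmas are the usual concentration estimates (compare \cite{CD}).
We prove them so that the constants can be checked.

\begin{lemma}[Bernstein's inequality]\label{bern}
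Let $X,X_1,\dots,X_n$ be i.i.d.\ centered random vectors in a separable Hilbert
space, with $\E\|X\|^m\le\frac12m!\,\tau^2h^{m-2}$ for all integers $m\ge2$. Then,
with probability at least $1-\eta/2$,
\[
  \Big\|\frac1n\sum_{i=1}^nX_i\Big\|
  \le\Big(\frac hn+\frac56\,\frac{\tau}{\sqrt n}\Big)\ell .
\]
\end{lemma}

\begin{proof}
We may assume that $\tau>0$. The inequality of Pinelis and Sakhanenko \cite{PS}
(see also \cite[Theorem 3.1]{Pi}) states that, for $\theta,u>0$,
\[
  \mathbb{P}\Big(\Big\|\sum_{i=1}^nX_i\Big\|\ge u\Big)
  \le2e^{-\theta u}\Big(\E\big[e^{\theta\|X\|}-\theta\|X\|\big]\Big)^n .
\]
For $\theta h<1$, the moment condition bounds the expectation by
$\exp\big(\frac{\theta^2\tau^2}{2(1-\theta h)}\big)$. Let $L=\log(4/\eta)$, and
choose $1/\theta=h+\tau\sqrt{n/(2L)}$ and $u=hL+\tau\sqrt{2nL}$. The probability
is then at most $2e^{-L}=\eta/2$. Finally $L\le\ell$, and
$\sqrt{2L}\le\frac56\ell$ because $\sqrt{2L}/(L+\log2)$ decreases for
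$L\ge\log4$ and is less than $0.81$ at $L=\log4$.
\end{proof}

\begin{lemma}\label{conc}
Under Assumptions \ref{as:1} and \ref{as:3}, with probability at least $1-\eta$,
\[
  \Delta\le\left(\frac{\kappa^2}{n\lambda}
  +\frac56\,\kappa\sqrt{\frac{\N}{n\lambda}}\right)\ell
  \quad\text{and}\quad
  \|Q\xi\|\le\left(\frac{\kappa M}{n\lambda}
  +\frac56\,\Sigma\sqrt{\frac{\N}{n\lambda}}\right)\ell .
\]
\end{lemma}

\begin{proof}
Note that $\|Qw\|\le\kappa/\lambda$ and $\E\|Qw\|^2=\N/\lambda$.

The operator $(\Tx-\T)Q$ is the mean of $n$ independent copies of $X=Z-\E Z$,
where $Z=(w\otimes w)Q$ has $\|Z\|_{\HS}=\|w\|\,\|Qw\|$. Thus
$\|X\|_{\HS}\le2\kappa^2/\lambda$ and $\E\|X\|_{\HS}^2\le\kappa^2\N/\lambda$. As
$2^{m-2}\le m!/2$, Lemma~\ref{bern} applies in the space of Hilbert--Schmidt
operators with $h=\kappa^2/\lambda$ and $\tau^2=\kappa^2\N/\lambda$.

The vector $Q\xi$ is the mean of $n$ independent copies of $\epsilon\,Qw$, which
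is centered by \eqref{normal}. Expanding the exponential in
Assumption~\ref{as:3} gives
$\E[\,|\epsilon|^m\mid w]\le\frac12m!\,\Sigma^2M^{m-2}$ for $m\ge2$. Hence
Lemma~\ref{bern} applies with $h=\kappa M/\lambda$ and
$\tau^2=\Sigma^2\N/\lambda$. A union bound finishes the proof.
\end{proof}

\end{document}
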